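# The Iteration Complexity of Feasible Barrier Methods for Nonconvex Quadratic Programming, With and Without Inertia Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case dependence on the tolerance $\varepsilon$ of barrier methods that seek an $\varepsilon$-KKT point of a nonconvex quadratic program. The methods considered keep the iterates feasible, never increase the barrier parameter, and take descent steps that increase neither the barrier function nor its quadratic model. They are otherwise arbitrary. We construct normalized problems with $n=O(\log^5(1/\varepsilon))$ variables on which every such method, started at the analytic center, needs $\varepsilon^{-1}$ iterations up to logarithmic factors. The bound rises to $\varepsilon^{-2}$ for a line search that enforces a fixed curvature threshold. On a related problem, it also rises to $\varepsilon^{-2}$ for any line search that corrects the inertia with a multiple of the identity. Both exponents are sharp. In particular, an inertia-free strategy that reverses ascent directions needs at most $64n/\varepsilon$ steps from the analytic center, with one linear system per step.

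**Keywords** inertia · quadratic programming · line-search · nonconvex · iteration complexity

## 1 Introduction

Line-search interior-point solvers handle nonconvexity by adding a multiple of the identity to the Hessian. In IPOPT, the multiple is increased until the augmented matrix has the correct inertia [12,13]. Chiang and Zavala [4] showed that a curvature test on the computed direction is enough for global convergence. In their experiments this test required less regularization at comparable iteration counts. Their stated aim was to limit convexification, because it degrades the step. Two questions follow. How much does inertia correction cost in the worst case? And how fast could a barrier method be with the best possible choices of regularization, stepsize, and barrier parameter?

Quadratic programs (QPs) are a natural setting for these questions, because the model of the objective is exact and only nonconvexity separates them from a polynomially solvable class. Ye [15] proved in 1998 that an interior trust-region method finds an $\varepsilon$-KKT point with work that is polynomial in the dimension and nearly linear in $1/\varepsilon$; see also [8]. To our knowledge, this exponent has neither been improved nor matched by a lower bound.

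The known negative results are of a different kind. Computing a KKT point of a QP is CLS-complete [6], even with two negative eigenvalues [16]. These results are conditional evidence against polynomial dependence on $\log(1/\varepsilon)$, and they do not identify the exponent. Bach, Disser, Huiberts, and Mosis [2] proved an unconditional exponential bound for the active-set method with single-constraint updates, started at a chosen vertex. Their argument concerns movement along edges. The interior-point lower bounds in [1,5] concern linear programs, for which the dependence on $\varepsilon$ is logarithmic. The slow examples for Newton's method in [3] use nonquadratic objectives fitted to the iterates of the method.

Here we answer both questions, up to factors polynomial in $n$ and $\log(1/\varepsilon)$, for feasible methods with a nonincreasing barrier parameter. Table 1 summarizes the results. The first lower bound places no limit on the work spent in choosing a step. It covers inertia-based and inertia-free line searches, trust-region steps, and feasible descent methods that use no barrier. It grows like $2^{\Omega(n^{1/5})}$, although every $\varepsilon$-KKT point of the instance is nearly globally optimal. The table shows that inertia information is not needed to reach the optimal exponent, and that using it in the standard way doubles the exponent.

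**Table 1** Worst-case iteration counts on normalized QPs from the analytic center, with $L=\ln(1/\varepsilon)$. The lower bounds use $n=O(L^5)$.

| Class of methods | Every method needs | Some method needs at most |
|---|---|---|
| All methods satisfying Assumptions (A) | $\Omega(\varepsilon^{-1}L^{-5})$ | $64n/\varepsilon$ (inertia-free) |
| Line search, fixed curvature threshold $\alpha_t\in(0,1]$ | $\Omega(\alpha_t\varepsilon^{-2}L^{-7})$ | $48n/\varepsilon^2$ |
| Line search, inertia corrected by $\delta I$ | $\Omega(\varepsilon^{-2}L^{-7})$ | $48n/\varepsilon^2$ |

Several ingredients have precedents. Jarre [9] used an iterated quadratic map to force long descent paths for a quartic objective, and counting oscillations of the iterated tent map is a standard device [11]. Moving the analytic center by adding barrier terms goes back at least to [5]. The main new ingredient is a polyhedral exponential ramp, which keeps the KKT error large at every corner of a winding valley and thereby yields the sharp exponents. We combine it with an inequality that prevents Newton-type steps from jumping out of the valley.

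Section 2 defines the class of methods. Section 3 proves the general lower bound. Sections 4 and 5 treat inertia-based and inertia-free strategies. Section 6 gives an exponential warm-start bound with one negative eigenvalue, and Section 7 concludes.

## 2 Interior-Point Framework

Let $q$ be a quadratic function with Hessian $Q$, and consider

$$\min\ q(x)\quad\text{s.t.}\quad x\in P:=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.\tag{1}$$

We assume that $A$ has full row rank and that $P$ is bounded and contains a positive vector. Norms are Euclidean unless indicated, and arithmetic is exact. We call (1) *normalized* if $P\subseteq[0,1]^n$, $\|Q\|\le1$, and $\max_Pq-\min_Pq\le1$.

We use the criticality measure

$$\chi(x):=\max_{x'\in P}\nabla q(x)^T(x-x')=\min\{x^T\nu:\ \nu=\nabla q(x)+A^T\lambda\ge0\},\tag{2}$$

where the identity is linear programming duality. A point $x\in P$ with $\chi(x)\le\varepsilon$ is an *$\varepsilon$-KKT point*. Solvers usually test $\|\nabla q(x)+A^T\lambda-\nu\|_\infty\le\varepsilon$ and $x_i\nu_i\le\varepsilon$ for some $\nu\ge0$. On a normalized problem this implies $\chi(x)\le2n\varepsilon$, so the lower bounds in Table 1 also hold for that test, with different logarithmic factors.

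Let $x^c$ be the analytic center, which maximizes $\sum_i\ln x_i$ over $P$. We define

$$B(x):=\sum_{i=1}^n\ln(x_i^c/x_i)\ge0,\qquad\varphi_\mu(x):=q(x)+\mu B(x).$$

At iteration $k$ we write $X_k:=\mathrm{diag}(x_k)$, $p_k:=x_{k+1}-x_k$, and $g_k:=\nabla q(x_k)-\mu_kX_k^{-1}e$, where $e$ is the vector of ones. An integer $\kappa\ge1$ is fixed throughout.

**Assumptions (A)** The iterates $x_0,\dots,x_K$ lie in $P$, the barrier parameters satisfy $\mu_0\ge\dots\ge\mu_K\ge0$, and $x_k>0$ whenever $\mu_k>0$. For each $k<K$:

(A1) The step does not point uphill: $g_k^Tp_k\le0$.

(A2) The model does not increase: $g_k^Tp_k+\frac12p_k^TQp_k+\frac{\mu_k}{2\kappa}\|X_k^{-1}p_k\|^2\le0$.

(A3) The barrier function does not increase: $\varphi_{\mu_k}(x_{k+1})\le\varphi_{\mu_k}(x_k)$.

When $\mu_k=0$, terms multiplied by $\mu_k$ are omitted and boundary points are allowed. The assumptions then describe an arbitrary monotone feasible descent method. Conditions (A1) and (A2) hold for any nonascending step that does not increase the Newton model, such as a trust-region step, and they remain true when the step is shortened.

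A sequence satisfying (A) is called a *run*. It *reaches accuracy $\varepsilon$* if some $\hat x\in P$ satisfies

$$\hat x\ge x_K/2,\qquad\chi(\hat x)\le\varepsilon.\tag{3}$$

This allows $\hat x=x_K$, and it also allows a final correction that is not subject to (A). Some results use the sufficient decrease condition

$$\varphi_{\mu_k}(x_k)-\varphi_{\mu_k}(x_{k+1})\ge\gamma\|p_k\|^2.\tag{4}$$

Our main example is the following iteration, with $\mu_k>0$ nonincreasing and $\eta_\varphi\in(0,1/2]$.

REGULARIZED LINE-SEARCH ITERATION (RLS)

RLS-1 Choose a diagonal $\Sigma_k$ with $\kappa^{-1}\mu_kX_k^{-2}\preceq\Sigma_k\preceq\kappa\mu_kX_k^{-2}$ and a regularization $E_k\succeq0$. Set $W_k:=Q+\Sigma_k+E_k$.

RLS-2 Solve the augmented system

$$\begin{bmatrix}W_k&A^T\\A&0\end{bmatrix}\begin{bmatrix}d_k\\\lambda_k^+\end{bmatrix}=-\begin{bmatrix}g_k\\0\end{bmatrix}.\tag{5}$$

The regularization must be such that $d_k^TW_kd_k\ge0$.

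RLS-3 Choose $\alpha_k\in(0,1]$ such that $x_{k+1}:=x_k+\alpha_kd_k>0$ and $\varphi_{\mu_k}(x_{k+1})\le\varphi_{\mu_k}(x_k)+\eta_\varphi\alpha_kg_k^Td_k$.

From a feasible starting point, the filter algorithms of [4,12] reduce to RLS on problem (1). The constraint violation stays zero, so the switching condition holds for every descent direction and acceptance is decided by the Armijo condition.

The *inertia-based* strategy chooses $E_k=\delta_kI$ so that the matrix in (5) has inertia $(n,\operatorname{rank}A,0)$. This holds exactly when $W_k$ is positive definite on the null space of $A$ [7]. At feasible points, both *curvature tests* of [4] take the form

$$d_k^TW_kd_k\ge\alpha_t\|d_k\|^2.\tag{6}$$

The uniform positive definiteness assumed in [12] also implies (6).

**Lemma 1** *RLS generates a run. At every iteration where (6) holds, (4) holds with $\gamma=\eta_\varphi\alpha_t$.*

*Proof:* From (5) we have $g_k^Td_k=-d_k^TW_kd_k\le0$, which gives (A1) and (A3). The left side of (A2) is at most

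$$\alpha_kg_k^Td_k+\tfrac12\alpha_k^2d_k^TW_kd_k=(\alpha_k-\alpha_k^2/2)\,g_k^Td_k\le0.$$

Under (6), the Armijo decrease is at least $\eta_\varphi\alpha_t\alpha_k\|d_k\|^2\ge\eta_\varphi\alpha_t\|p_k\|^2$. □

A descent direction for the barrier function can point steeply uphill for $q$. The next lemma shows that (A2) limits this effect, however close $x_k$ is to the boundary.

**Lemma 2** *For a run, let $\Phi_k:=\varphi_{\mu_k}(x_k)$ and $D_k:=q(x_k)-q(x_{k+1})$. Then*

$$q(x_{k+1})\le\Phi_{k+1}\le\varphi_{\mu_k}(x_{k+1})\le\Phi_k,\tag{7}$$

$$\nabla q(x_k)^Tp_k\le D_k+2\kappa n\mu_k.\tag{8}$$

*If $q\ge0$ on $P$, then $q\le\frac54\Phi_0+\frac12\kappa n\mu_k$ on the segment $[x_k,x_{k+1}]$.*

*Proof:* The chain (7) follows from (A3), $B\ge0$, and $\mu_{k+1}\le\mu_k$. If $\mu_k=0$, then (8) follows from (A1) and (A3). Otherwise, set $\beta:=\mu_ke^TX_k^{-1}p_k$. We apply $2s\le s^2/(2\kappa)+2\kappa$ to each entry of $X_k^{-1}p_k$ and then use (A2):

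$$2\beta\le\frac{\mu_k}{2\kappa}\|X_k^{-1}p_k\|^2+2\kappa n\mu_k\le D_k+\beta+2\kappa n\mu_k.$$

Since (A1) states that $\nabla q(x_k)^Tp_k\le\beta$, we obtain (8). The last claim follows from $D_k\le\Phi_0$ and the identity

$$q(x_k+sp_k)=(1-s^2)q(x_k)+s^2q(x_{k+1})+s(1-s)\nabla q(x_k)^Tp_k.\qquad\square$$

## 3 Lower Bound for Arbitrary Strategies

### 3.1 The Instance

Let $m$ be a large integer, and choose the integer $\ell$ with $2m\le2^\ell<4m$. We set

$$\omega:=2^{-\ell},\quad\theta:=\frac{\omega}{4m+4},\quad H:=\frac{\omega^2}{256m},\quad\sigma:=\frac{H}{200\kappa},\quad\tau:=2^{-m-1}\theta,\quad\varepsilon_m:=\frac{\sigma\tau}2.$$

Thus $\theta=\Theta(m^{-2})$, $\sigma=\Theta(m^{-3})$, and $\varepsilon_m=\Theta(2^{-m}m^{-5})$, with constants depending only on $\kappa$. We take $m\ge64$ large enough that $4^{-m}\le\varepsilon_m$.

The *ramp* is the convex, nondecreasing, piecewise linear function

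$$\psi(u):=\max\Big\{0,\ \max_{0\le i\le2m}2^{i-2m}\,\frac{u-(i+2)\theta}4\Big\}.$$

For $u\in[0,4]$ it satisfies $\psi(u)\le1$ and

$$\psi(u)=0\quad\text{if }u\le2\theta,\tag{9a}$$

$$\psi(u)\ge\omega/8\quad\text{if }u\ge\omega,\tag{9b}$$

$$\psi(u+\theta)\le2\psi(u)+4^{-m}.\tag{9c}$$

For (9b), use the piece $i=2m$. For (9c), note that piece $i\ge1$ at $u+\theta$ equals twice piece $i-1$ at $u$, while piece $0$ at $u+\theta$ is at most $4^{-m}$.

The core variables are $z=(t_0,\dots,t_m,U_1,V_1,\dots,U_m,V_m)$. We abbreviate

$$u_j:=1+2t_{j-1}-t_j,\qquad v_j:=1-2t_{j-1}-t_j,\tag{10}$$

so that $\min\{u_j,v_j\}=1-2|t_{j-1}|-t_j$ measures the deviation from the tent map. The polytope $\mathcal C\subset\mathbb R^{3m+1}$ is given by $|t_j|\le1$ for $0\le j\le m$ and

$$u_j\ge0,\quad v_j\ge0,\quad\psi(u_j)\le U_j\le1,\quad\psi(v_j)\le V_j\le1,\qquad1\le j\le m.\tag{11}$$

These are $n_0=4m^2+10m+2$ linear inequalities. Their slacks lie in $[0,4]$ on $\mathcal C$, and all are positive at $t=0$, $U_j=V_j=1/2$. The objective is

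$$q:=\frac1{4m}\sum_{j=1}^mU_jV_j+\sigma(1-t_0).\tag{12}$$

To position the analytic center, we define

$$h:=\frac{1+t_0}4+\frac1{2m}\sum_{j=1}^mU_j\in[0,1].$$

This affine function vanishes at the point $z^0\in\mathcal C$ with all $t_j=-1$, $U_j=0$, and $V_j=1$. We append $N:=\lceil3n_0/\sigma\rceil+1$ variables subject to

$$y_1+\dots+y_N=1-h,\qquad y\ge0.\tag{13}$$

Finally, let $x$ consist of the $n_0$ slacks, each divided by four, followed by $y$. This injective affine change of variables gives a problem of the form (1), which we call $\mathrm{QP}_m$. It has $n=n_0+N=O(m^5)$ variables, with $n\le2N$, and rational data of encoding length polynomial in $m$. The quantities $U_j/4$, $V_j/4$, $(1-t_0)/4$, and $(1+t_m)/4$ are coordinates of $x$. We have $\|Q\|=4/m$ and $0\le q\le1/4+2\sigma$, so the problem is normalized.

### 3.2 Geometry of the Instance

We first show that approximate KKT points occur only near $t_0=1$. This step explains the ramp. On the unit square, the function $uv+s(v-u)$ has a valley of slope $s$ with one corner, but its criticality measure at $(u,v)=(0,s)$ is only $s^2$. Plain complementarity penalties would therefore lose a factor of two in the exponent. Property (9c) removes this loss.

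**Lemma 3** *In $\mathrm{QP}_m$, if $x\in P$ and $\chi(x)\le\varepsilon_m$, then $t_0>1-\tau$ and $q(x)\le3\varepsilon_m$.*

*Proof:* Every point of $\mathcal C$ extends to a point of $P$, and $q$ does not involve $y$. We can therefore evaluate (2) on $\mathcal C$.

Suppose that $t_0\le1-\tau$. We construct $z'\in\mathcal C$ with $t_0'=t_0+\tau$. The construction is inductive and maintains $|t_j'|\le1$ and $|t_j'-t_j|\le\rho_j:=2^j\tau$. Note that $2|t_{j-1}'-t_{j-1}|\le\rho_j$ and $2\rho_j\le\theta$. There are two cases at level $j$.

In the first case, $\min\{u_j,v_j\}\ge\theta$. We set $t_j':=t_j+\rho_j$. Then $0\le u_j'\le u_j$ and $0\le v_j'\le v_j$, which also gives $t_j'\le1$. We can keep $U_j':=U_j$ and $V_j':=V_j$.

In the second case, one of the two slacks is less than $\theta$; by symmetry, say $v_j<\theta$. We set $t_j':=\max\{-1,t_j-\rho_j\}$. If $t_j'=t_j-\rho_j$, neither slack decreases. If $t_j'=-1$, the new slacks are $2\pm2t_{j-1}'\ge0$. In either event,

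$$0\le u_j'\le u_j+\theta,\qquad0\le v_j'\le2\theta.$$

By (9a) we may set $V_j':=0$ and $U_j':=\psi(u_j')$. By (9c), $U_j'\le2U_j+4^{-m}$. The linearized change in $U_jV_j$ is thus

$$V_j(U_j'-U_j)+U_j(V_j'-V_j)=V_j(U_j'-2U_j)\le4^{-m}.$$

Summing over the levels gives $\chi(x)\ge\sigma\tau-4^{-m}/4>\varepsilon_m$, a contradiction. Hence $t_0>1-\tau$.

The identities $v_1+(1+t_1)=2(1-t_0)$ and $u_j+(1+t_j)=2(1+t_{j-1})$ now give $v_1\le2\tau$ and $u_j\le2^j\tau\le\theta$ for $j\ge2$. By (9a), we can lower $V_1,U_2,\dots,U_m$ to zero and remain in $\mathcal C$. It follows that $\frac1{4m}\sum_jU_jV_j\le\chi(x)$, and so $q(x)\le\varepsilon_m+\sigma\tau=3\varepsilon_m$. □

The next lemma shows that $t_0$ cannot advance at a low objective value unless $t_m$ oscillates.

**Lemma 4** *Consider a continuous path in $\{x\in P:q(x)<H\}$ along which $t_0$ takes the values $0$ and $1/2$. The total variation of $t_m$ along the path is at least $2^{m-4}$.*

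*Proof:* On the path, $U_jV_j<4mH=(\omega/8)^2$. By (9b), $\min\{u_j,v_j\}<\omega$, and therefore

$$1-2|t_{j-1}|-\omega\le t_j\le1-2|t_{j-1}|.\tag{14}$$

Call a time interval an *$i$-crossing of $t_j$* if $t_j\ge1-\omega$ at one endpoint and $t_j\le-1+2^i\omega$ at the other.

Let $i\le\ell$ and $j<m$. An $i$-crossing of $t_j$ contains a time at which $t_j=0$, and there $t_{j+1}\ge1-\omega$. By (14), the values of $t_{j+1}$ at the two endpoints are at most $-1+2\omega$ and $-1+2^{i+1}\omega$, respectively. The interval thus splits into a $1$-crossing and an $(i+1)$-crossing of $t_{j+1}$.

The interval between the two given times is an $\ell$-crossing of $t_1$, so it contains a $1$-crossing of $t_2$. We split the latter $m-2$ times. Label the descendants by binary words, where the letter $+$ means that the index $i$ increases and the other letter means that it returns to $1$. A word without $\ell$ consecutive letters $+$ keeps $i\le\ell$ throughout. The fraction of words that fail this condition is at most $m2^{-\ell}\le1/2$.

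We obtain at least $2^{m-3}$ crossings of $t_m$ with $i\le\ell$ and with disjoint interiors. On each of them, $t_m$ changes by at least $1-\omega\ge1/2$. □

We call a start $(x_0,\mu_0)$ *standard* if

$$h(x_0)\le\sigma\quad\text{and}\quad\mu_0B(x_0)\le\sigma.\tag{15}$$

**Lemma 5** *The following statements hold for $\mathrm{QP}_m$.*

*(i) Every positive $x\in P$ satisfies $h(x)\le\sigma+3B(x)/N$. In particular, $(x^c,\mu_0)$ is standard for every $\mu_0\ge0$.*

*(ii) There is a subset of $P$ of relative volume at most $4^{-m}$ outside which $(x_0,\mu_0)$ is standard whenever $\mu_0\le\sigma/\big(n\ln(2n^24^m)\big)$.*

*Proof:* Given $x$, define $x'\in P$ by $z':=(z+z^0)/2$ and $y':=\frac{1-h/2}{1-h}\,y$. Each core slack retains at least half its value, and each $y_i$ grows by a factor of at least $1+h/2$. Hence

$$B(x)\ge B(x)-B(x')\ge N\ln(1+h/2)-n_0\ln2\ge Nh/3-n_0.$$

Since $3n_0/N\le\sigma$, this proves (i).

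Under the uniform distribution on $P$, the density of $z$ is proportional to $(1-h)^{N-1}$. The map $z\mapsto z'$ has Jacobian determinant $2^{-3m-1}$. On $\{h>\sigma\}$ it increases the density by a factor of at least $(1+\sigma/2)^{N-1}\ge\exp(n_0)$. The probability that $h>\sigma$ is therefore at most $2^{3m+1}\exp(-n_0)\le4^{-m}/2$.

Now let $s:=4^{-m}/(2n^2)$. Shrinking $P$ by the factor $1-s$ toward a maximizer of $x_i$ shows that $x_i\ge s\max_Px_i$ with probability at least $1-ns$. With probability at least $1-4^{-m}/2$ this holds for all $i$, and then $B(x)\le n\ln(1/s)$. This proves (ii). □

### 3.3 Iteration Bounds

We define $\mu^*:=H/(\kappa n)$. While $\mu_k>\mu^*$, the barrier keeps $t_0$ nonpositive. Once $\mu_k\le\mu^*$, the steps cannot leave the valley.

**Lemma 6** *Let a run on $\mathrm{QP}_m$ have a standard start and reach accuracy $\varepsilon_m$. Then $K\ge2^{m-5}$. If (4) holds whenever $\mu_k\le\mu^*$, then also $K\ge\gamma\,4^{m-7}/\sigma$.*

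*Proof:* Since $q\le h/2+2\sigma$, condition (15) gives $\Phi_0\le4\sigma$. Let $k^*$ be the first index with $\mu_k\le\mu^*$, and set $k^*:=K$ if there is none.

We claim that $t_0(x_{k^*})\le0$, for which it suffices that $h(x_{k^*})\le1/4$. This holds by (15) if $k^*=0$. Otherwise $\mu_{k^*-1}>\mu^*$, and (7) gives

$$B(x_{k^*})\le4\sigma/\mu^*=n/50\le N/25.$$

Lemma 5(i) then yields $h(x_{k^*})\le\sigma+3/25<1/4$.

From (3) and Lemma 3 we have $t_0(x_K)\ge1-2\tau\ge1/2$. By Lemma 2, the polygonal path $x_{k^*},\dots,x_K$ satisfies $q\le5\sigma+H/2<H$. Lemma 4 applies to this path and gives

$$\sum_{k=k^*}^{K-1}|t_m(x_{k+1})-t_m(x_k)|\ge2^{m-4}.$$

Each term is at most $2$, which proves the first bound. Each term is also at most $4\|p_k\|$. Under (4), the chain (7) implies $\gamma\sum_{k\ge k^*}\|p_k\|^2\le\Phi_0\le4\sigma$. The Cauchy–Schwarz inequality now gives $4^{m-6}\le4\sigma K/\gamma$. □

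**Theorem 1** *There are constants $c,C,\varepsilon_0>0$, depending only on $\kappa$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ and $L:=\ln(1/\varepsilon)$, there is a normalized QP with $n\le CL^5$ and encoding length polynomial in $L$, in which every $\varepsilon$-KKT point has objective value within $C\varepsilon$ of the minimum. Consider a run on this problem that starts either*

*(a) at the analytic center, with any $\mu_0\ge0$, or*

*(b) outside a fixed subset of $P$ of relative volume at most $\varepsilon$, with $0\le\mu_0\le cL^{-9}$.*

*If the run reaches accuracy $\varepsilon$, then*

$$K\ge\frac{c}{\varepsilon L^5}.\tag{16}$$

*If it also satisfies (4) at every iteration, then*

$$K\ge\frac{c\,\gamma}{\varepsilon^2L^7}.\tag{17}$$

*Proof:* Use $\mathrm{QP}_m$ for the largest $m$ with $\varepsilon_m\ge\varepsilon$. Then $m=\Theta(L)$ and $\varepsilon_m=\Theta(\varepsilon)$, and $4^{-m}\le\varepsilon$ if $\varepsilon_0$ is small. The claim about objective values follows from Lemma 3. The bound on $\mu_0$ in Lemma 5(ii) is $\Theta(m^{-9})$, so both kinds of start are standard. We apply Lemma 6 with $2^m=\sigma\theta/(4\varepsilon_m)$, $\sigma\theta=\Theta(m^{-5})$, and $\sigma\theta^2=\Theta(m^{-7})$. □

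We note some consequences:

- By Lemma 1, the bound (16) holds for RLS under every regularization rule. This includes dense matrices $E_k$ chosen with full knowledge of the solution.

- Under the curvature test (6), the bound (17) holds with $\gamma=\eta_\varphi\alpha_t$. A method can therefore have complexity near $\varepsilon^{-1}$ only if its threshold becomes about as small as $\varepsilon$. This supports the choice, made in the implementation of [4], of scaling $\alpha_t$ by $\mu$.

- The bound (16) extends to potential reduction methods of the type used in [15]. Suppose that a feasible method starts at $x^c$, takes steps with $\|X_k^{-1}p_k\|_\infty\le1$, and decreases $\varrho\ln(q-q_{\rm low})+B$, where $\varrho>0$ and $q_{\rm low}<\min_Pq$ are fixed. Then $q(x_k)\le q(x^c)\le3\sigma$. Since $x_k\pm p_k\in P$ and $q\ge0$, we have $p_k^TQp_k\ge-6\sigma$. Hence $q\le4\sigma<H$ on every segment, and Lemma 4 applies as before.

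## 4 Inertia-Based Strategy

Correct inertia does not by itself imply (6), because the reduced matrix may be nearly singular. We now show that inertia correction nevertheless incurs the larger exponent. The reason is that it responds to negative curvature in directions that the step does not use.

**Theorem 2** *There are constants $c,C,\varepsilon_0>0$, depending only on $\kappa$, such that for each $\varepsilon\in(0,\varepsilon_0]$ there is a normalized QP with $n\le CL^5$ on which the following holds. Let RLS start at the analytic center. At each iteration, let $E_k=\delta_kI$ or $E_k=\delta_kX_k^{-2}$, where $\delta_k\ge0$ is any value that gives the correct inertia. If the run reaches accuracy $\varepsilon$, then*

$$K\ge\frac{c\,\eta_\varphi}{\varepsilon^2L^7}.$$

*Proof:* Choose $m$ as in Theorem 1. Append to $\mathrm{QP}_m$ two variables $\xi,\xi'\ge0$ with $\xi+\xi'=1$, and add $\xi\xi'$ to the objective. The new problem is normalized, and its analytic center is $(x^c,\frac12,\frac12)$.

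The reduced form of (5) splits into a block for $\mathrm{QP}_m$ and a scalar equation along $\zeta=(0,1,-1)$. At $\xi=\xi'=1/2$ we have $g_k^T\zeta=0$, and correct inertia gives $\zeta^TW_k\zeta>0$. By induction, the two new variables never move. The remaining variables thus follow an RLS run on $\mathrm{QP}_m$ from $x^c$. This run reaches accuracy $\varepsilon$, because $\chi$ is a sum of nonnegative terms over the two blocks.

If $\mu_k\le\mu^*$, then $\kappa\mu_k\le1/8$, and for either form of $E_k$,

$$0<\zeta^TW_k\zeta\le-2+8\kappa\mu_k+8\delta_k\le-1+8\delta_k.$$

Since all variables are at most one, it follows that $E_k\succeq I/8$. The direction $d_k$ vanishes in the new variables, so

$$d_k^TW_kd_k\ge(1/8-4/m)\|d_k\|^2\ge\|d_k\|^2/16.$$

Lemmas 1 and 6 give the result with $\gamma=\eta_\varphi/16$. □

This proof uses the exact symmetry of the starting point in $\xi$ and $\xi'$. Unlike Theorem 1, Theorem 2 makes no claim about generic starting points.

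A standard damped Newton argument shows that the exponent $2$ is attained. We use the inequality

$$\varphi_\mu(x+p)-\varphi_\mu(x)\le g^Tp+\tfrac12p^TQp+\frac{\mu\|X^{-1}p\|^2}{2(1-\|X^{-1}p\|)},\tag{18}$$

which follows from the series for the logarithm when $\|X^{-1}p\|<1$.

**Theorem 3** *Let (1) be normalized and let $\varepsilon\in(0,1]$. Start at $x^c$ and use $\mu_k=\varepsilon/(2n)$, $\Sigma_k=\mu_kX_k^{-2}$, $E_k=2I$, and $\alpha_k=1/(1+\|X_k^{-1}d_k\|)$. This is an instance of RLS with correct inertia, and it satisfies (6) with $\alpha_t=1$. It reaches accuracy $\varepsilon$ for some $K\le48n/\varepsilon^2$.*

*Proof:* We drop the index $k$ and set $w:=X^{-1}d$ and $\rho:=\|w\|$. Since $W\succeq I+\mu X^{-2}$, the inertia is correct and

$$G:=-g^Td=\mu\rho^2+d^T(Q+2I)d\ge\mu\rho^2+\|d\|^2.$$

Because $1-\alpha\rho=\alpha$, inequality (18) shows that the step decreases $\varphi_\mu$ by at least $\alpha G/2$. In particular, RLS-3 holds.

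Suppose that $\rho\le1/2$ and $\|d\|\le\varepsilon/(4\sqrt n)$. From (5),

$$\nabla q(x+d)+A^T\lambda^+=\mu X^{-1}(e-w)-2d.$$

The diameter of $P$ is at most $\sqrt n$, so $\chi(x+d)\le n\mu+2\sqrt n\|d\|\le\varepsilon$. Thus $\hat x=x+d$ satisfies (3).

In every other iteration the decrease is at least $\min\{\mu/12,\ \varepsilon^2/(48n)\}=\varepsilon^2/(48n)$. The total decrease is at most $q(x^c)-\min_Pq\le1$. □

## 5 Inertia-Free Strategy

We now attain the exponent $1$ without inertia information or a trust-region subproblem. The barrier Hessian is inflated by a bounded factor, which does not depend on the amount of negative curvature. An ascent direction is reversed instead of being recomputed. The rate is that of [8,15], and the alternative between a damped Newton step and a negative curvature step is familiar from [10].

INERTIA-FREE ITERATION WITH REVERSAL (IFV)

IFV-1 Given a positive $x_k\in P$, set $\mu_k:=\mu:=3\varepsilon/(4n)$. Solve (5) with $W_k:=Q+\beta_k\mu X_k^{-2}$, for any $\beta_k\in[2,3]$ that makes the system nonsingular.

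IFV-2 Set $\rho_k:=\|X_k^{-1}d_k\|$. If $\rho_k\le1/3$, return $\hat x:=x_k+d_k$.

IFV-3 Set $p_k:=\pm d_k/(4\rho_k)$, with the sign chosen so that $g_k^Tp_k\le0$. Set $x_{k+1}:=x_k+p_k$ and go to IFV-1.

The determinant of the reduced matrix is a nonzero polynomial in $\beta_k$ of degree at most $n$. A uniformly random $\beta_k$ is therefore valid with probability one, and no trial factorizations are needed.

**Theorem 4** *For any problem (1) and any positive $x_0\in P$, IFV generates a run and returns a point satisfying (3) after*

$$K\le\frac{64n\,\big(q(x_0)-\min_Pq\big)}{\varepsilon}+48B(x_0)$$

*steps, using $K+1$ linear systems. For a normalized problem and $x_0=x^c$, we have $K\le64n/\varepsilon$.*

*Proof:* We drop the index $k$. If $\rho\le1/3$, set $w:=X^{-1}d$. Then $\hat x\ge2x/3$, and (5) gives

$$\nu:=\nabla q(\hat x)+A^T\lambda^+=\mu X^{-1}(e-\beta w)\ge0.$$

Consequently,

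$$\chi(\hat x)\le\hat x^T\nu=\mu\sum_i(1+w_i)(1-\beta w_i)\le n\mu\,\frac{(1+\beta)^2}{4\beta}\le\frac43n\mu=\varepsilon.$$

If $\rho>1/3$, set $a:=|g^Td|/(\mu\rho)$. Multiplying the first row of (5) by $d^T/\rho^2$ gives

$$d^TQd/\rho^2=-g^Td/\rho^2-\beta\mu\le\mu(3a-2).$$

Hence

$$g^Tp+\tfrac12p^TQp\le\mu\Big(-\frac a4+\frac{3a-2}{32}\Big)\le-\frac\mu{16}.$$

Since $\|X^{-1}p\|=1/4$, the new point is positive and (A2) holds. By (18), $\varphi_\mu$ decreases by at least $\mu/16-\mu/24=\mu/48$. The total decrease is at most $q(x_0)-\min_Pq+\mu B(x_0)$, which gives the bound. □

## 6 One Negative Eigenvalue

The Hessian of $\mathrm{QP}_m$ has $m$ negative eigenvalues. For a warm start with a small barrier parameter, one negative eigenvalue already gives an exponential bound. As in [2], we use a polytope that projects onto a discretized parabola. We obtain it from the sawtooth expansion of the square [14].

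**Theorem 5** *For each $m\ge4$ there is a QP with $n=2m+1$ variables and a negative semidefinite Hessian of rank one, together with a nonempty relatively open subset of $P$, such that every run that starts in this subset and reaches accuracy $4^{-m}$ satisfies*

$$K\ge\min\Big\{\frac{2^m}{48},\ \frac1{2\sqrt{\kappa n\mu_0}}\Big\}.$$

*The second term is omitted if $\mu_0=0$.*

*Proof:* Use the variables $t_0,\dots,t_m$ and the constraints $u_j\ge0$, $v_j\ge0$, and $t_m\ge-1$, with $u_j,v_j$ from (10). Let $x$ be the vector of slacks. The constraints imply $|t_j|\le1$ for all $j$. Since $u_jv_j=(1-t_j)^2-4t_{j-1}^2$, telescoping gives

$$\Pi:=\sum_{j=1}^m4^{-j}u_jv_j+4^{-m}(1-t_m^2)=\sum_{j=1}^m4^{-j}(1-2t_j)+4^{-m}-t_0^2.$$

Thus $\Pi\ge0$ on $P$. It vanishes on each exact orbit $t_j=1-2|t_{j-1}|$ with $t_0\in2^{1-m}\mathbb Z\cap[-1,1]$, because such an orbit ends at $t_m=\pm1$.

Let $s:=2^{2-m}$ and $q:=\Pi+s(1-t_0)$, where $\Pi$ is written in its second form. For feasible $x$ and $x'$,

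$$\nabla q(x)^T(x'-x)=q(x')-q(x)+(t_0'-t_0)^2.\tag{19}$$

If $t_0\le1-s$, we can choose one of the above orbits with $\Delta:=t_0'-t_0\in[s/4,3s/4]$. Then (19) gives $\chi(x)\ge s\Delta-\Delta^2\ge3\cdot4^{-m}$. The point $\hat x$ in (3) therefore has $t_0>1-s$. Since $2\hat x-x_K\in P$, it follows that $t_0(x_K)\ge1-2s\ge1/2$.

Take the starting set $\{t_0<-1/2,\ q<3s\}$, which contains $t=(-1,\dots,-1)$. By (8) and (19),

$$\big(t_0(x_{k+1})-t_0(x_k)\big)^2\le2D_k+2\kappa n\mu_0.$$

Summing over $k$ and applying the Cauchy–Schwarz inequality gives $1\le6sK+2\kappa n\mu_0K^2$. One of the two terms is at least $1/2$, which proves the claim. □

## 7 Conclusions

For feasible barrier and descent methods satisfying (A), the optimal exponent of $1/\varepsilon$ on nonconvex QPs is $1$, even if polynomial factors in the dimension are allowed. An inertia-free strategy attains it with one linear system per step. A fixed curvature threshold raises the exponent to $2$, as does inertia correction by a multiple of the identity.

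These are worst-case statements. The lower bounds do not cover infeasible iterates or strategies that increase the barrier parameter. The optimal strategy also differs from that of [4], because it reverses a direction that fails to descend. Whether the original strategy attains the exponent $1$ when its threshold is proportional to $\mu$ remains open.
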